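\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\rk}{rk}
\newcommand{\e}{\mathrm{e}}

\title{Matrix Completion for Mixture Models:\\ Rank versus Nonnegative Rank for Every Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a partial matrix has a completion of rank $r$ in the probability simplex. How many independent distributions must be mixed to reproduce its entries exactly? We determine the worst-case ratio of this number to $r$ for every pattern of specified entries, up to logarithmic factors: it is the largest average degree of a subgraph of the pattern. When that degree is bounded, we determine the ratio up to constants: it is the logarithm of the star chromatic number. The upper bounds come from explicit completability inequalities that apply to all ranks and all patterns. The degree lower bound extends to tensors.

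\noindent{\bf Key words:} matrix completion; mixture model; nonnegative rank; star coloring; tensor completion.

\noindent{\bf AMS subject classifications:} 15A83; 15B48; 05C50; 62R01.
\end{abstract}

\section{Introduction}

Let $S\subseteq[m]\times[n]$ be a nonempty pattern and let $M=(a_{ij})_{(i,j)\in S}$ be a partial matrix. By a \emph{completion} we always mean a nonnegative matrix that agrees with $M$ on $S$. The \emph{nonnegative rank} of a matrix is the least number of nonnegative rank-one matrices that add up to it. If $M$ has a completion in the simplex $\Delta^{mn-1}$, let $\rk(M)$ be the least rank and $\rk_+(M)$ the least nonnegative rank of such a completion. We study two problems.

\begin{problem}\label{prob:ineq}
For an arbitrary pattern, read off $\rk(M)$ and $\rk_+(M)$ from the specified entries.
\end{problem}

\begin{problem}\label{prob:gap}
For an arbitrary pattern, determine the gap
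\[ \gamma(S)=\max_M \frac{\rk_+(M)}{\rk(M)}. \]
\end{problem}

\begin{example}
The entries of the partial matrix
\[
\frac18\begin{pmatrix}1&1&&\\&1&1&\\&&1&1\\1&&&1\end{pmatrix}
\]
sum to one, so the blanks must be filled with zeros. The result has rank three and nonnegative rank four \cite{CR}. Hence this pattern has gap at least $4/3$. Now take any pattern with exactly $\mu$ positions in every row and every column. We will see that its gap is $\mu^{1+o(1)}$ as $\mu\to\infty$, whatever the size of the table and the arrangement of the positions.
\end{example}

Kubjas and Rosen \cite{KR} characterized the partial matrices with $\rk(M)=1$. Their key inequality is $\sum\sqrt{b_l}\le1$, where the $b_l$ are block sums. Tensors and log-linear models were treated in \cite{KKKR,CRY}. Higher rank and higher nonnegative rank are proposed for study in \cite[Section 4.3]{KR}. Kubjas and Mets\"alampi \cite{KM} compare the two notions, without the normalization and mostly in ranks at most three.

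The gap is understood for two extreme patterns. Lavi \cite[Theorem 5.4]{Lavi} proved that, among matrices with a given diagonal and rank at most $r$, the least absolute entry sum is attained by a block diagonal matrix with rank-one blocks. It follows that diagonal patterns have gap one. Kwan, Sauermann and Zhao \cite[Theorem 3.1]{KSZ} proved that the complete $n\times n$ pattern has gap at least $n^{1-O(\log\log n/\sqrt{\log n})}$.

Our results cover all patterns. View $S$ as a bipartite graph on the rows and columns, and write $S(U)$ for the set of edges inside a vertex set $U$. We use three parameters:
\begin{itemize}
\item the \emph{density} $k=\lceil\max_{U\neq\emptyset}|S(U)|/|U|\rceil$;
\item the maximum degree $\mu$;
\item the \emph{star chromatic number} $\chi$, the least number of colors in a proper vertex coloring with no two-colored path on four vertices.
\end{itemize}
We prove that, with absolute constants $c,C>0$,
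\[
\frac{ck}{\log^8(2k)}\le\gamma(S)\le Ck\log(2\mu)\log(m+n)
\qquad\text{and}\qquad
\frac{c\log\chi}{k^2}\le\gamma(S)\le Ck^4\log\chi .
\]
Our answer to Problem~\ref{prob:ineq} is approximate. We do not give an exact semialgebraic description. We show that a capped version of $(\sum\sqrt{b_l})^2$ determines both ranks up to the factor $Ck\log(2\mu)\log(m+n)$.

The gap has a statistical meaning. The matrices of nonnegative rank at most $r$ in the simplex are the distributions of two variables that are independent given a hidden variable with $r$ states. This mixture model is often replaced by its algebraic relaxation, the matrices of rank at most $r$. If partial observations are consistent with the relaxation, then $\gamma(S)r$ hidden states explain them exactly, and $\gamma(S)$ is the smallest factor with this property.

\textbf{Outline.}
Section~\ref{sec:ineq} derives the completability inequalities, first for patterns with few positions per column and then for all patterns (Theorem~\ref{thm:ineq}). Section~\ref{sec:lower} constructs, on any pattern, data of small rank whose completions all have large nonnegative rank (Theorem~\ref{thm:lower}). The main results, Theorems~\ref{thm:main} and~\ref{thm:sparse}, are in Section~\ref{sec:gap}. Section~\ref{sec:gen} discusses tensors and completions outside the simplex.

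\section{Completability: Inequalities for Every Rank}\label{sec:ineq}

We write $|P|$ for the sum of the entries of $P$. We use the conventions $0/0=0$ and $b/0=\infty$ for $b>0$.

\subsection{Thin Patterns}

In this subsection every column contains at most $t$ specified positions, where $t\ge1$. Let $b_i$ be the sum of the specified entries in row $i$. We attach a weight $\tau_i\in[0,1]$ to each row. A completion of low rank will give weights with a small sum, and weights with a small sum will give a completion of low nonnegative rank.

\begin{lemma}[Fan and Hoffman \cite{FH}]\label{lem:FH}
Let $P$ be a nonnegative matrix of rank at most $r$ with column sums $c_j$. Then $\sum_i\max_j p_{ij}/c_j\le r$.
\end{lemma}

\begin{proof}
Let the column $j(i)$ attain the maximum for row $i$. The square matrix with entries $p_{i',j(i)}/c_{j(i)}$ has rank at most $r$ and column sums at most one. So it has at most $r$ nonzero eigenvalues, each of modulus at most one. Its trace is the sum in the statement.
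\end{proof}

We apply the lemma to a random set of rows, in the manner of Clarkson and Shor \cite{CS}.

\begin{proposition}\label{prop:nec}
If $M$ has a completion $P$ of rank at most $r$, then there is $\tau\in[0,1]^m$ with
\[ \sum_i\tau_i\le \e tr\qquad\text{and}\qquad\sum_i\frac{b_i}{\tau_i}\le|P|. \]
\end{proposition}

\begin{proof}
Let $\ell_j$ be the sum of the entries of $P$ in the unspecified positions of column $j$. Put $\tau_i=0$ if $b_i=0$, and otherwise
\[ \tau_i=\max\left\{\frac{a_{ij}}{a_{ij}+\ell_j/t}:(i,j)\in S,\ a_{ij}>0\right\}. \]
Then $\sum_i b_i/\tau_i\le\sum_{(i,j)\in S}(a_{ij}+\ell_j/t)\le|P|$.

Keep each row of $P$ independently with probability $1/t$, and replace the other rows by zeros. Fix a row $i$ with $b_i>0$ and a column $j$ attaining $\tau_i$. With probability at least $t^{-1}(1-1/t)^{t-1}\ge1/(\e t)$, row $i$ is kept and no other row specified in column $j$ is kept. Given this event, the new sum of column $j$ has expectation $a_{ij}+\ell_j/t$. By Jensen's inequality, the ratio of $a_{ij}$ to this sum has conditional expectation at least $\tau_i$. Taking expectations in Lemma~\ref{lem:FH} gives $\sum_i\tau_i/(\e t)\le r$.
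\end{proof}

\begin{definition}
A list of colorings of the rows, each with $2t$ colors, is isolating if for every $(i,j)\in S$ one of the colorings gives row $i$ a color shared by no other row specified in column $j$.
\end{definition}

\begin{proposition}\label{prop:suf}
Suppose that there is an isolating list of length $h$. Let $M$ be nonnegative, and let $\tau\in[0,1]^m$ satisfy $\sum_i b_i/\tau_i<\infty$. Then $M$ has a completion $Q$ with $|Q|\le\sum_i b_i/\tau_i$ and nonnegative rank at most $2h(t+\sum_i\tau_i)$.
\end{proposition}

\begin{proof}
In each color class of each coloring, start with singletons and keep merging two groups whose weights add up to at most one. At the end every group has weight at most one, and at most one group per class has weight at most $1/2$. Each coloring therefore yields at most $2t+2\sum_i\tau_i$ groups. For a group $G$, let $\tau^G$ be the vector that equals $\tau$ on $G$ and is zero elsewhere.

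For $(i,j)\in S$, choose a group $G(i,j)$ that contains $i$ and no other row specified in column $j$. Define the $j$-th column of $Q$ to be
\[ \sum_{i:\ (i,j)\in S,\ a_{ij}>0}\frac{a_{ij}}{\tau_i}\,\tau^{G(i,j)}. \]
By the choice of the groups, $Q$ agrees with $M$ on $S$. Each $\tau^G$ has sum at most one, which bounds $|Q|$. Each column is a nonnegative combination of the vectors $\tau^G$, which bounds the nonnegative rank.
\end{proof}

\begin{lemma}\label{lem:iso}
\begin{enumerate}
\item If every row has at most $\mu$ specified positions, then there is an isolating list of length $\lceil\log_2(\e t^2\mu)\rceil$.
\item Suppose that the rows carry labels from $[f]$ such that rows specified in a common column have distinct labels. Then there is an isolating list of length $\lfloor t\log_2f\rfloor+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $h$ independent uniformly random colorings. A given position is isolated by none of them with probability at most $2^{-h}$. This event depends on at most $t$ rows, so it shares rows with at most $t^2\mu$ such events, itself included. The Lov\'asz Local Lemma \cite{AS} applies when $\e2^{-h}t^2\mu\le1$.

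For the second part, color the labels at random instead. Each failure event is determined by one label and a set of at most $t-1$ other labels. There are at most $f^t$ distinct events, and the union bound applies.
\end{proof}

\subsection{General Patterns}

\begin{definition}
A $t$-decomposition of $S$ is a partition of $[m]\times[n]$ into blocks $A\times B$, each of one of two types. In a block of the first type, every column has at most $t$ specified positions. In a block of the second type, every row has at most $t$ specified positions.
\end{definition}

We transpose the blocks of the second type when applying the previous subsection. Given a $t$-decomposition, list the row sums of the specified entries in each block of the first type, and the column sums in each block of the second type. Call these numbers $b_1,\dots,b_s$, and put
\begin{equation}\label{eq:omega}
\omega(M)=\min\left\{\sum_{l=1}^s\tau_l:\ \tau\in[0,1]^s,\ \sum_{l=1}^s\frac{b_l}{\tau_l}\le1\right\}.
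\end{equation}
By Cauchy--Schwarz, $\omega(M)\ge(\sum\sqrt{b_l})^2$. Equality holds when all the numbers $\tau_l=\sqrt{b_l}\sum_{l'}\sqrt{b_{l'}}$ are at most one.

\begin{theorem}\label{thm:ineq}
Take a $t$-decomposition of $S$ with $L$ blocks, each having an isolating list of length $h\ge1$. If $M$ has a completion in $\Delta^{mn-1}$, then
\[ \frac{\omega(M)}{\e tL}\ \le\ \rk(M)\ \le\ \rk_+(M)\ \le\ 2h\bigl(\omega(M)+tL\bigr)+1. \]
In particular, $\gamma(S)\le9htL$.
\end{theorem}

\begin{proof}
Let $P\in\Delta^{mn-1}$ be a completion of rank $\rk(M)$, and apply Proposition~\ref{prop:nec} to each block of $P$. The blocks are disjoint, so the resulting weights are feasible in \eqref{eq:omega}. Their sum is at most $\e tL\rk(M)$.

Conversely, take optimal weights in \eqref{eq:omega} and apply Proposition~\ref{prop:suf} to each block. The completed blocks form a completion $Q$ with $|Q|\le1$ and nonnegative rank at most $2h(\omega(M)+tL)$. If $|Q|<1$, then some position is unspecified. Adding $1-|Q|$ there raises the nonnegative rank by at most one. The last claim follows from $2(\e+1)+1<9$.
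\end{proof}

\begin{example}
Let $S$ be the tridiagonal $n\times n$ pattern with $n\ge2$, and let every specified entry equal $a\le1/(3n)$. Use one block and $t=3$. Then $2an^2\le\omega(M)\le3an^2$, so both $\rk(M)$ and $\rk_+(M)$ have order $1+an^2$.
\end{example}

It remains to find decompositions. Every set $F$ of edges touches at least $|F|/k$ vertices. By Hall's theorem, we can therefore orient $S$ so that all out-degrees are at most $k$. Fix such an orientation for the rest of the paper. The digraph with an arc from $u$ to $u'$ for each directed path $u\to w\to u'$ has out-degrees at most $k^2$. Each of its subgraphs has a vertex of total degree at most $2k^2$, so it has a proper coloring $\psi$ with $2k^2+1$ colors.

\begin{lemma}\label{lem:dec}
Every pattern of density $k$ has
\begin{enumerate}
\item a $4k$-decomposition with at most $2\log_2(m+n)+2$ blocks;
\item a $k$-decomposition with at most $4k^2+2$ blocks, such that all edges in blocks of the first type leave columns and all edges in blocks of the second type leave rows.
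\end{enumerate}
\end{lemma}

\begin{proof}
The first part is a standard peeling argument. Let $A$ and $B$ be the remaining rows and columns, initially all of them. Let $A'\subseteq A$ and $B'\subseteq B$ consist of those with at most $4k$ specified positions in $A\times B$. Cut off the block $A\times B'$ of the first type and the block $A'\times(B\setminus B')$ of the second type. Continue with $A\setminus A'$ and $B\setminus B'$. The average degree is always at most $2k$, so each round removes more than half of the vertices.

For the second part, let $B$ be the set of columns of one color of $\psi$. Let $A$ be the set of rows with no out-neighbor in $B$. All edges in $A\times B$ leave columns. All edges in $([m]\setminus A)\times B$ leave rows, since otherwise there would be a path $j\to i\to j'$ with $j,j'\in B$. This gives two blocks for each color.
\end{proof}

\section{Completions of Large Nonnegative Rank}\label{sec:lower}

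The construction in this section works for tensors of any order $d\ge2$, so we give it in that generality. For a nonempty pattern $S\subseteq[n_1]\times\dots\times[n_d]$, the \emph{vertices} are the elements of the disjoint union of the $d$ index sets. A position is a set of $d$ vertices, one in each direction. The density $k$ is defined as before.

\begin{theorem}\label{thm:lower}
For every $d\ge2$ there are $c_d,C_d>0$ with the following property. For every pattern $S$ of order $d$ and density $k$, there is a tensor $P$ in the simplex such that
\begin{enumerate}
\item the tensor rank of $P$ is at most $C_d\log^{4d}(2k)$;
\item every nonnegative tensor that agrees with $P$ on $S$ has nonnegative rank at least $c_dk$.
\end{enumerate}
\end{theorem}

We attach random sets to the vertices. For matrices the entries will be proportional to $(|x\cap y|-1)^2$, as in the unique disjointness matrix of \cite{FMPTW}. As in \cite{FMPTW,KSZ}, we bound the support of each rank-one summand. The new difficulty is that a summand only has to avoid the zeros that lie in $S$, and $S$ may be a vanishing fraction of the table. We therefore work with the neighborhood of one vertex at a time.

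\subsection{Scattered Families}

Fix a positive integer $D$ and put $q=12D^2$.

\begin{definition}
A finite indexed family of subsets of $[N]$ is scattered if
\begin{enumerate}
\item every member has between $q/2$ and $3q/2$ elements, and
\item for any choice of at most $D$ members, at most $q/4$ elements lie in more than one of them.
\end{enumerate}
\end{definition}

Subfamilies of a scattered family are scattered. The bound in the next lemma does not depend on the size of the family. Its proof begins with a maximal restriction, a device used in \cite{GLMWZ,ALWZ}.

\begin{lemma}\label{lem:key}
Let $x\subseteq[N]$ contain each element independently with probability $1/q$. Fix a scattered family and an integer $1\le t\le D$. Let $\mathcal G$ be the event that at least $t$ members are disjoint from $x$ and no member meets $x$ in exactly one element. Then $\Pr(\mathcal G)\le2(5/6)^t$.
\end{lemma}

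\begin{proof}
Assume $\Pr(\mathcal G)>0$. Choose $I\subseteq[N]$ to maximize $2^{-|I|}\Pr(\mathcal G\mid I\subseteq x)$. Comparison with the empty set gives $\Pr(\mathcal G)\le\Pr(\mathcal G\mid I\subseteq x)$. For $a\notin I$, comparison with $I\cup\{a\}$ gives
\begin{equation}\label{eq:spread}
\Pr(a\in x\mid\mathcal G,\ I\subseteq x)=\frac1q\cdot\frac{\Pr(\mathcal G\mid I\cup\{a\}\subseteq x)}{\Pr(\mathcal G\mid I\subseteq x)}\le\frac2q.
\end{equation}
Some outcome in $\mathcal G$ contains $I$. Hence there are $t$ members $y_1,\dots,y_t$ disjoint from $I$, and we fix them. Let $H$ be the set of elements that lie in more than one of them.

Since $|H|\le q/4$, inequality \eqref{eq:spread} shows that $x$ misses $H$ with probability at least $1/2$, given $\mathcal G$ and $I\subseteq x$. When it does, no set $y_l\setminus H$ meets $x$ in exactly one element. These $t$ sets are disjoint from each other and from $I$. Therefore
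\[
\Pr(\mathcal G)\le2\Pr(\mathcal G,\ x\cap H=\emptyset\mid I\subseteq x)\le2\prod_{l=1}^t\Pr\bigl(|x\cap(y_l\setminus H)|\ne1\bigr).
\]
Write $|y_l\setminus H|=\alpha q$, so that $1/4\le\alpha\le3/2$. The probability that $x$ meets this set in exactly one element is $\alpha(1-1/q)^{\alpha q-1}\ge\alpha3^{-\alpha}\ge1/6$.
\end{proof}

\subsection{The Construction}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $k$ is bounded in terms of $d$, take the uniform tensor. So assume that $k$ is large. Below, $o(1)$ refers to $k\to\infty$ with $d$ fixed, uniformly in $S$.

\medskip\noindent\textbf{Choosing a subpattern.}
Let $V$ maximize $|S(V)|/|V|$, and put $v=|V|$. Then $(k-1)v<|S(V)|\le kv$. Also $v\to\infty$, because $|S(V)|\le v^d$. Degrees are counted in $S(V)$, and their sum is at most $dkv$. Hence there is $K\in\{k,k^2,\dots,k^{4d}\}$ such that the vertices with degree in $(K,kK]$ have total degree at most $kv/4$.

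Call a vertex of $V$ \emph{light} if its degree is at most $K$, and \emph{heavy} if its degree exceeds $kK$. There are at most $dv/K$ heavy vertices. By the definition of density, at most $kdv/K\le dv$ positions consist of heavy vertices only. Let $E$ be the set of positions of $S(V)$ that consist of light and heavy vertices and contain at least one light vertex. Then
\[ |E|\ge(k-1)v-kv/4-dv\ge kv/2. \]

\medskip\noindent\textbf{The random tensor.}
Put $D=\lceil12d\ln K\rceil$, $q=12D^2$ and $N=q^d$. Give every vertex $u$ an independent random set $x_u\subseteq[N]$, distributed as in Lemma~\ref{lem:key}. For every position $z$ of the table, put
\[ \sigma(z)=\Bigl|\bigcap_{u\in z}x_u\Bigr|=\sum_{a=1}^N\prod_{u\in z}\mathbf 1[a\in x_u],\qquad T_z=(\sigma(z)-1)^2. \]
The tensor $\sigma-1$ has rank at most $N+1$. So $T$ has rank at most $(N+1)^2\le C_d\log^{4d}k$.

Call a light vertex $u$ \emph{regular} if the sets
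\[ y_{z,u}=\bigcap_{w\in z\setminus\{u\}}x_w\qquad(u\in z\in E) \]
form a scattered family. There are at most $K\le2^D$ of these sets, and each has a binomial size with mean $q$. Two distinct positions through $u$ together contain at least $d$ other vertices. So a given element lies in both of the corresponding sets with probability at most $q^{-d}=1/N$. For any choice of at most $D$ sets, the number of repeated elements is therefore binomial with mean at most $D^2/2$.

We use two Chernoff bounds \cite[Chapter 4]{MU}. A binomial variable $X$ with mean $\lambda$ satisfies $\Pr(|X-\lambda|\ge\lambda/2)\le2\e^{-\lambda/12}$, and $\Pr(X\ge R)\le2^{-R}$ for $R\ge6\lambda$. They give
\[ \Pr(u\text{ is not regular})\le2K\e^{-D^2}+K^D2^{-3D^2}=o(1). \]

Call $z\in E$ \emph{good} if $\sigma(z)=0$ and all light vertices of $z$ are regular. This has probability at least $(1-1/N)^N-o(1)\ge1/4$. Apply Markov's inequality to the number of positions that are not good. With probability at least $1/7$,
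\begin{equation}\label{eq:good}
\text{there are at least } |E|/8\ge kv/16\text{ good positions.}
\end{equation}

\medskip\noindent\textbf{Two estimates for all vertex sets.}
For $U\subseteq V$ and a light vertex $u$, consider the positions $z\in E$ with $u\in z\subseteq U\cup\{u\}$. Put $Z_u(U)=0$ if $u$ is not regular or if one of these positions has $\sigma(z)=1$. Otherwise let $Z_u(U)$ be the number of them with $\sigma(z)=0$.

Fix $U$ and a direction, and condition on the random sets in all other directions. For a light vertex $u$ in the fixed direction, this determines the sets $y_{z,u}$ and whether $u$ is regular. So $Z_u(U)$ now depends only on $x_u$. These variables are conditionally independent, and Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:tail}
\Pr(Z_u(U)\ge t)\le2(5/6)^t\qquad(1\le t\le D).
\end{equation}
We claim that the following two statements hold with probability $1-o(1)$.
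\begin{enumerate}
\item[(a)] For every $U\subseteq V$, we have $\sum_{u\text{ light}}\min(Z_u(U),D)\le30dv$.
\item[(b)] If $U$ consists of light and heavy vertices, and $Z_u(U)\ge D$ for every light $u\in U$, then $U$ has fewer than $v/K$ light vertices in each direction.
\end{enumerate}

By \eqref{eq:tail}, the conditional expectation of $1.1^{\min(Z_u(U),D)}$ is at most
\[ 1+\frac2{11}\sum_{t\ge1}\left(\frac{11}{12}\right)^t=3. \]
So for a fixed $U$, one direction contributes more than $30v$ to the sum in (a) with probability at most $3^v\,1.1^{-30v}$. There are $d\,2^v$ choices of a set and a direction, and $1.1^{30}>17$. This proves the claim for (a).

For (b), let $j\ge v/K$ be the largest number of light vertices of $U$ in a single direction. For a given $j$, the number of possible sets $U$ is at most
\[ (\e v/j)^{dj}\,2^{dv/K}\le(2\e K)^{dj}. \]
Apply \eqref{eq:tail} in a direction that attains $j$. Each such $U$ satisfies the hypothesis of (b) with probability at most $(2(5/6)^D)^j\le(2K^{-2d})^j$. Thus (b) fails with probability at most $\sum_{j\ge1}\bigl(2(2\e/K)^d\bigr)^j=o(1)$.

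\medskip\noindent\textbf{Counting summands.}
Fix an outcome for which \eqref{eq:good}, (a) and (b) hold, and put $P=T/|T|$. Let $Q$ agree with $P$ on $S$ and be a sum of $R$ nonnegative rank-one tensors. The support of a summand is a product of $d$ vertex sets. Let $U$ consist of the light and heavy vertices in these sets. No position $z\in E$ inside $U$ has $\sigma(z)=1$, because $Q$ vanishes at such positions.

Starting from $U$, repeatedly delete a light vertex that lies in fewer than $D$ good positions inside the current set. Deleting $u$ removes at most $\min(Z_u(U),D)$ good positions. Indeed, a vertex that is not regular lies in no good position, and for a regular vertex they are all counted by $Z_u(U)$. By (a), at most $30dv$ good positions are removed in total.

The set that remains satisfies the hypothesis of (b), so it has fewer than $dv/K$ light vertices. Every position of $E$ contains a light vertex, and light vertices have degree at most $K$. So at most $dv$ good positions remain.

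Each summand is thus positive on at most $31dv$ good positions. Since $Q$ is positive on all of them, \eqref{eq:good} gives $R\ge k/(496d)$.
\end{proof}

\begin{remark}
The tensor $P$ can be taken strictly positive. The tensors of nonnegative rank at most $R$ in the simplex form a compact set. Hence the lower bound for completions in the simplex survives when a small multiple of the uniform tensor is mixed into $P$. This raises the rank by at most one.
\end{remark}

\section{The Gap of a Pattern}\label{sec:gap}

We return to matrices. In this section $c$ and $C$ denote positive absolute constants.

\subsection{Arbitrary Patterns}

\begin{theorem}\label{thm:main}
Every pattern $S\subseteq[m]\times[n]$ of density $k$ and maximum degree $\mu$ satisfies
\[ \frac{ck}{\log^8(2k)}\ \le\ \gamma(S)\ \le\ C\log(2\mu)\cdot\min\{k\log(m+n),\ \mu\}. \]
\end{theorem}

\begin{proof}
For the lower bound, restrict the matrix of Theorem~\ref{thm:lower} to $S$. For the upper bounds, apply Theorem~\ref{thm:ineq} either to the decomposition in Lemma~\ref{lem:dec}(1) or to a single block with $t=\mu$. Since $k\le\mu$, Lemma~\ref{lem:iso}(1) gives $h\le C\log(2\mu)$ in both cases.
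\end{proof}

\begin{corollary}
If every row and every column has exactly $\mu$ specified positions, then
\[ \frac{c\mu}{\log^8(2\mu)}\le\gamma(S)\le C\mu\log(2\mu). \]
\end{corollary}

\begin{proof}
Such a pattern has density $\lceil\mu/2\rceil$.
\end{proof}

\begin{remark}
The loss of a factor close to $k$ also occurs in large rank. Place many copies of the matrix of Theorem~\ref{thm:lower} for a complete square pattern along the diagonal. Specify these blocks only, and scale them to have total sum one. The only completion in the simplex is block diagonal, and both ranks add over the blocks.
\end{remark}

\subsection{Sparse Patterns}

When $k$ is small and $\mu$ is large, the logarithms in Theorem~\ref{thm:main} dominate. The star chromatic number accounts for the gap in this range. Recall our orientation of $S$ and the coloring $\psi$. Join two vertices if they are out-neighbors of a common vertex, and let $f$ be the chromatic number of the resulting graph $\Gamma$. The link between orientations and star colorings in the next lemma goes back to \cite{NO,ACKKR}.

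\begin{lemma}\label{lem:star}
We have $f\le k\chi^2\le\chi^3$ and $\chi\le(4k^2+2)f$.
\end{lemma}

\begin{proof}
Take a star coloring with $\chi$ colors. Any two colors induce a forest, so $|S(U)|\le(\chi-1)|U|$ for all $U$. Hence $k\le\chi$.

Suppose that $u$ and $u'$ have the same color and are distinct out-neighbors of $w$. Then $w$ is the only neighbor of $u$ with the color of $w$, since a second one would give a two-colored path on four vertices. For a given $u$, there are thus fewer than $\chi$ choices of $w$, and then fewer than $k$ choices of $u'$. Each color class induces a subgraph of $\Gamma$ with maximum degree less than $k\chi$. Hence $f\le k\chi^2$.

Conversely, color each vertex by its side, its color under $\psi$, and its color in an optimal coloring of $\Gamma$. This is a proper coloring of $S$. If two neighbors of a vertex $w$ have the same color, then both edges must point to $w$. The middle edge of a two-colored path on four vertices would therefore point in both directions.
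\end{proof}

\begin{theorem}\label{thm:sparse}
Every pattern $S$ of density $k$ and star chromatic number $\chi$ satisfies
\[ \frac{\log_2\chi}{5k^2}\ \le\ \gamma(S)\ \le\ Ck^4\log\chi. \]
\end{theorem}

\begin{proof}
For the upper bound, use the decomposition in Lemma~\ref{lem:dec}(2). In each block, a proper coloring of $\Gamma$ provides the labels needed in Lemma~\ref{lem:iso}(2). By Lemma~\ref{lem:star}, we may take $h\le3k\log_2\chi+1$. Now apply Theorem~\ref{thm:ineq} with $t=k$ and $L\le4k^2+2$.

For the lower bound we use squared distances on a line, as in \cite{BL}. Number the out-neighbors of each column $j$ as $i_1(j),i_2(j),\dots$. Fix $1\le\alpha<\beta\le k$. Let $\Gamma_{\alpha\beta}$ be the graph on the rows that joins $i_\alpha(j)$ to $i_\beta(j)$ for every column $j$ with at least $\beta$ out-neighbors. Put $p_{ij}=(i-i_\alpha(j))^2$ in these columns and $p_{ij}=1$ in the others. Scale this matrix into the simplex.

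Every column is a polynomial of degree at most two in $i$, so the rank is at most three. The restriction to $S$ therefore has a completion $XY$, where $X$ and $Y$ are nonnegative and $X$ has at most $3\gamma(S)$ columns. This completion is zero at $(i_\alpha(j),j)$ and positive at $(i_\beta(j),j)$. So rows $i_\alpha(j)$ and $i_\beta(j)$ of $X$ have different supports. The supports thus color $\Gamma_{\alpha\beta}$ properly with at most $2^{3\gamma(S)}$ colors.

On the rows, $\Gamma$ is the union of the graphs $\Gamma_{\alpha\beta}$. The same argument applies to the columns, and $\Gamma$ joins no row to a column. Therefore
\begin{equation}\label{eq:f}
\log_2f\le3\binom k2\gamma(S).
\end{equation}
By Lemma~\ref{lem:star} and $\gamma(S)\ge1$, we get $\log_2\chi\le\log_2(4k^2+2)+\log_2f\le5k^2\gamma(S)$.
\end{proof}

\begin{example}
Take $m\ge4$ rows and one column for each pair of rows, specified in exactly those two rows. Then $k=2$, and we may orient all edges away from the columns. This gives $f=m$, so $\gamma(S)\ge\frac13\log_2m$ by \eqref{eq:f}. Hence the gap is not bounded by any function of the density alone.
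\end{example}

Together, the two theorems give a description that does not involve the size of the table.

\begin{corollary}
Every pattern satisfies
\[ c\,(k+\log\chi)^{1/4}\le\gamma(S)\le C\,(k+\log\chi)^5. \]
A family of patterns has bounded gap if and only if it has bounded star chromatic number.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives $k\le C\gamma(S)^{3/2}$. Theorem~\ref{thm:sparse} then gives $\log\chi\le C\gamma(S)^4$, and it also gives the upper bound. For the last statement, recall that $k\le\chi$.
\end{proof}

For example, planar graphs have bounded star chromatic number \cite{ACKKR}. So $\rk(M)$ and $\rk_+(M)$ agree up to an absolute constant on all planar patterns.

\section{Generalizations: Tensors and Unnormalized Completions}\label{sec:gen}

\subsection{Tensors}

A nonnegative $n\times\dots\times n$ tensor of order $d$ is the sum of its $n^{d-1}$ fibers in one direction. So its nonnegative rank is at most $n^{d-1}$. Tensors of very small rank already reach this order of magnitude.

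\begin{corollary}
For all $d,n\ge2$ there is a nonnegative $n\times\dots\times n$ tensor of order $d$ with rank $O_d(\log^{4d}n)$ and nonnegative rank $\Omega_d(n^{d-1})$.
\end{corollary}

\begin{proof}
The complete pattern has density between $n^{d-1}/d$ and $n^{d-1}$. Apply Theorem~\ref{thm:lower}.
\end{proof}

For $d=2$ this sharpens the ratio obtained in \cite{KSZ}. For $d\ge3$ we have no matching upper bound on general patterns. Proposition~\ref{prop:suf} can be applied to a flattening, but the vectors $\tau^G$ need not be rank-one tensors.

\subsection{Unnormalized Completions}

One can drop the condition that the entries sum to one, and compare the least rank and the least nonnegative rank among all nonnegative completions, as in \cite{KM}. Theorems~\ref{thm:main} and~\ref{thm:sparse} hold for this gap too. The proofs of the lower bounds apply to all completions. For the upper bounds, take arbitrarily small positive weights in Proposition~\ref{prop:suf}. In the notation of Theorem~\ref{thm:ineq}, every nonnegative partial matrix then has a completion of nonnegative rank at most $2htL$.

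\end{document}
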